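\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\cM}{\mathcal{M}(\Delta,\nu)}

\begin{document}

\title{Accelerated Power Methods for Drifting Matrices:\\ Tight Bounds and the Limits of Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how quickly a matrix may change before the power method can no longer be accelerated. We consider positive semidefinite matrices that share the leading eigenpair $(1,u)$, have eigengap at least $\Delta$, and move by at most $\nu$ in spectral norm per step. Each step provides one exact product with the current matrix, and $\Delta$ and $\nu$ are known. For deterministic methods in high dimension, the optimal number of steps per digit of accuracy is of order
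\[
\min\big\{\Delta^{-1},\ \max\{\Delta^{-1/2},\ \nu^{1/3}\Delta^{-1},\ \nu^{2/3}\Delta^{-4/3}\}\big\}.
\]
The Lanczos rate therefore survives exactly when $\nu=\mathcal O(\Delta^{3/2})$, and no acceleration remains once $\nu=\Omega(\Delta^{1/2})$. The bound is attained by a linear recurrence that needs no inner products. We also settle the complexity of the accelerated power iteration of Mai and Johansson. With its best constant momentum, the two middle terms are replaced by $\nu^{1/2}\Delta^{-5/4}$, so it is polynomially suboptimal between the two thresholds.
\end{abstract}

\section{Introduction}
Adding momentum to the power method lowers its iteration count from order $1/\Delta$ to order $1/\sqrt\Delta$, where $\Delta$ is the relative eigengap. Mai and Johansson \cite{MJ19} built their noisy accelerated power iteration (\texttt{NAPI}) on this fact, and reported that it tolerates errors of order $\sqrt\Delta$, whereas the plain power method tolerates order $\Delta$. Their analysis contracts an angle at every step, in a norm that does not depend on the matrix whose powers are being taken. Such an argument would continue to work if the matrix were replaced at every step by another one with the same leading eigenpair and the same gap.

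In this paper, we ask how much of this robustness any method can have. We study sequences of symmetric matrices with
\begin{equation}\label{eq:class}
M_tu=u,\qquad 0\le x^\top M_tx\le(1-\Delta)\nm{x}^2\ \text{ for } x\perp u,\qquad \nm{M_{t+1}-M_t}\le\nu,
\end{equation}
where the unit vector $u$ is unknown. Averaging over a network with slowly changing link weights is one source of such sequences. The plain power method is unaffected by the drift, since each step multiplies the tangent of its angle to $u$ by at most $1-\Delta$. Only the acceleration is at stake. Table~\ref{tab} shows how it is lost.

\subsection{Related Work}
\subsubsection{Momentum and noise}
The accelerated rate for a fixed matrix and exact products is proved in \cite{SHM18}. Noisy products were analyzed in \cite{HP14} without momentum and in \cite{MJ19,Xu23,AEM26} with it. The sharpest result that we know is due to Agui\'e, Even and Massouli\'e \cite{AEM26}. They show that momentum tolerates noise proportional to $\Delta$, and that their conditions cannot be relaxed for that iteration. This suggests the first row of Table~\ref{tab}, because a drift of $\Delta^{3/2}$ accumulates to $\Delta$ over $\Delta^{-1/2}$ steps. It does not cover the other rows, where the accumulated change exceeds the gap.

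\subsubsection{Time-varying networks}
For networks that change arbitrarily, Kovalev et al.\ \cite{KGGR21} showed that communication cannot be accelerated. Their construction moves the center of a star graph, and we borrow from it the idea of a moving bottleneck. Metelev et al.\ \cite{MRKG23} proved lower bounds when the number of changed edges per step is limited, and Rogozin et al.\ \cite{RUGMN20} retained acceleration when changes are rare. These works count changes, whereas \eqref{eq:class} lets every entry change at every step and limits the norm of the change. We know of no earlier tight bound under this constraint.

\subsubsection{Lower bounds and stability}
Chain constructions and resisting oracles go back to \cite{NY83}. For a fixed matrix, \cite{SER18} proves that the dependence $1/\sqrt\Delta$ is necessary even for randomized methods. The fragility of momentum beyond fixed quadratics is studied in \cite{LRP16}. Destabilizing a linear system by rotating its coefficients is a classical device \cite{MY60}.

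\begin{table}[t]
\caption{Steps per digit of accuracy, up to absolute constants. Every entry is both an upper and a lower bound.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
\hline\hline
Drift & Best deterministic method & \texttt{NAPI}, best constant momentum\\
\hline
$\nu\le\Delta^{3/2}$ & $\Delta^{-1/2}$ & $\Delta^{-1/2}$\\
$\Delta^{3/2}\le\nu\le\Delta$ & $\nu^{1/3}\Delta^{-1}$ & $\nu^{1/2}\Delta^{-5/4}$\\
$\Delta\le\nu\le\Delta^{1/2}$ & $\nu^{2/3}\Delta^{-4/3}$ & $\nu^{1/2}\Delta^{-5/4}$\\
$\nu\ge\Delta^{1/2}$ & $\Delta^{-1}$ & $\Delta^{-1}$\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
Our results concern the class \eqref{eq:class}, with exact products and known $\Delta$ and $\nu$.
\begin{itemize}
\item We prove the lower bounds in the middle column of Table~\ref{tab} for all deterministic methods in high dimension, even with many products per step (Theorem~\ref{thm:lower}). They also hold for randomized methods that stay in the span of the vectors they have received.
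\item We match these bounds with a method that uses one product per step and stores a constant number of vectors (Theorem~\ref{thm:upper}).
\item We determine the complexity of \texttt{NAPI} with the best constant momentum (Theorem~\ref{thm:napi}). At $\nu=\Delta$ it is $\Delta^{-3/4}$, while the optimum is $\Delta^{-2/3}$. With the momentum recommended in \cite{MJ19}, \texttt{NAPI} can diverge in dimension three as soon as $\nu\ge128\Delta^{3/2}$.
\end{itemize}

\subsection{Notation}
Norms are Euclidean or spectral, and $\theta(w,u)\in[0,\pi/2]$ is the angle between the lines spanned by $w$ and $u$. We write $H_t=I-M_t$. Throughout, $0<\Delta\le1/250$ and $\nu\ge0$. All implied constants are absolute, and we have not optimized them.

\subsection{Preliminaries}
The Chebyshev polynomials are given by $T_k(\cos\vartheta)=\cos k\vartheta$ and
\begin{equation}\label{eq:U}
U_{k-1}(\cos\vartheta)=\frac{\sin k\vartheta}{\sin\vartheta}=\sum_{l=0}^{k-1}\cos\big((k-1-2l)\vartheta\big).
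\end{equation}
Both satisfy $p_{k+1}(z)=2zp_k(z)-p_{k-1}(z)$, and $|U_{k-1}|\le k$ on $[-1,1]$.

\section{Momentum, One-Step Contraction and Drift}
\subsection{Why does a one-step analysis lead to drifting matrices?}
With exact products, and up to a normalization that does not affect directions, \texttt{NAPI} is
\begin{equation}\label{eq:napi}
x_{t+1}=M_tx_t-\beta x_{t-1},\qquad x_{-1}=0,\quad x_0=w_0,\quad 0\le\beta<1/4 .
\end{equation}
For a fixed matrix $M$, the pair $(x_t,x_{t-1})$ is multiplied at each step by $C=\left[\begin{smallmatrix}M&-\beta I\\ I&0\end{smallmatrix}\right]$. The leading eigenvector $v_1$ of $C$ depends only on $u$ and $\beta$. Lemma~3 of \cite{MJ19} asserts that, for $\beta=(1-\Delta)^2/4$, each step multiplies the tangent of the angle to $v_1$ by $1-\Omega(\sqrt\Delta)$. Its proof treats an arbitrary pair, so it would give the accelerated rate for every $\nu$.

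The proof has a gap. It uses $\nm{P^\perp Cy}\le\sqrt\beta\,\nm{P^\perp y}$, where $P^\perp$ projects onto $v_1^\perp$. But $C$ is not normal, and $y=(x,0)$ with $x\perp u$ gives $\nm{P^\perp Cy}\ge\nm{x}=\nm{P^\perp y}$. The accelerated rate for a fixed matrix remains true \cite{SHM18}. Our results identify how much drift it can withstand.

\subsection{The drifting eigenvector problem}
\begin{definition}
Let $\cM$ be the set of sequences $(M_t)_{t\ge0}$ of symmetric $d\times d$ matrices that satisfy \eqref{eq:class} for some unit vector $u$. A method is given $\Delta$, $\nu$ and a vector $w_0$ with $\theta_0=\theta(w_0,u)\in(0,\pi/2)$. At step $t=0,1,\dots$ it submits a vector $x$ and receives $M_tx$. For a given $\ell\ge1$, it must output $w$ with $\tan\theta(w,u)\le e^{-\ell}\tan\theta_0$.
\end{definition}
Pencils $(A_t,B)$ with a fixed positive definite $B$ fit this definition when $M_t=B^{-1}A_t$ and all norms and angles are taken in the $B$-inner product. We express our bounds through two quantities,
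\[
n_*=\max\Big\{1,\ \min\big\{\Delta^{-1/2},\ \nu^{-1/3},\ \Delta^{1/3}\nu^{-2/3}\big\}\Big\},\qquad
n_{\rm m}=\max\Big\{1,\ \min\big\{\Delta^{-1/2},\ \Delta^{1/4}\nu^{-1/2}\big\}\Big\}.
\]
They will turn out to be the speed-ups over the power method achieved by the best method and by momentum, respectively.

\section{A Lower Bound for the Leading Eigenvector}
We construct matrices that reveal one new coordinate per step. To keep the gap equal to $\Delta$ while each coordinate carries little of $u$, we connect the revealed part to the hidden part by a path of length about $n$, and move this path along with the method.

\subsection{Description of the construction}
Fix a number of steps $N$ and a parameter $\sigma^2\in(0,1/2]$. Put $\phi=\sqrt{1-\sigma^2}$, and define acute angles by $\tan\theta_j=\phi^j\tan\theta_0$ for $0\le j\le N$. In $\R^{N+2}$, with basis $e_0,\dots,e_{N+1}$, let $\Pi_j$ project onto $V_j=\operatorname{span}(e_0,\dots,e_j)$. Let $u$ be the unit vector with positive coordinates and $\nm{\Pi_ju}=\cos\theta_j$. The vectors
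\[
z_j=\frac{\Pi_ju-\cos^2\!\theta_j\,u}{\sin\theta_j\cos\theta_j},\qquad 0\le j\le N,
\]
form a basis of $u^\perp$. For $i\le j$, direct calculation gives $\ip{z_i}{z_j}=\tan\theta_j/\tan\theta_i=\phi^{j-i}$.

Write $x\in u^\perp$ as $\sum_jc_jz_j$, with $c_j=0$ outside $\{0,\dots,N\}$. For all integers $j$ and $t$, set
\[
c_j^+=\sum_{i\ge j}\phi^{i-j}c_i,\qquad c_j^-=\sum_{i\le j}\phi^{j-i}c_i,
\]
\[
L(x)=\sigma^2\sum_jc_j^2,\qquad Q_t^+(x)=\sigma^2\sum_{j>t}(c_j^+)^2,\qquad Q_t^-(x)=\sigma^2\sum_{j<t}(c_j^-)^2 .
\]
The form $L$ is a weighted path Laplacian. The forms $Q_t^-$ and $Q_t^+$ tie together the coordinates on either side of position $t$, without connecting the two sides. We identify a quadratic form on $u^\perp$ with the symmetric matrix that represents it and annihilates $u$. For an integer $n\ge1$, we use three families:
\begin{align}
H_t&=\tfrac14L, &&\sigma^2=4\sqrt\Delta,\tag{S}\\
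H_t&=\tfrac15\Big[L+n^{-2}\big(Q_t^-+Q_t^+\big)\Big], &&\sigma^2=125n\Delta,\tag{A}\\
H_t&=\tfrac15\Big[L+n^{-3}\sum_{i=0}^{n-1}\big(Q_{t-i}^-+Q_{t+i}^+\big)\Big], &&\sigma^2=125n\Delta.\tag{B}
\end{align}
Family (S) is static. Family (A) moves the cut abruptly, and (B) spreads the motion over $n$ steps. For $t\ge N$ we keep the matrix fixed at $H_{N-1}$.

\subsection{Lower bound argument}
\begin{lemma}\label{lem:hard}
Assume $250n^2\Delta\le1$ in cases (A) and (B). Then $M_t=I-H_t$ defines a sequence in $\cM$, with $\nu=0$ for (S), $\nu=\sqrt{5\Delta/n^3}$ for (A), and $\nu=1/(5n^3)$ for (B). In all three cases, $M_tV_t\subseteq V_{t+1}$ for $0\le t<N$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\begin{theorem}\label{thm:lower}
Let $\theta_0\in(0,\pi/2)$, let $N,q\ge1$, and let $d\ge(q+1)N+3$. Consider a deterministic method that submits a batch of at most $q$ vectors in each of $N$ steps. There is a sequence in $\cM$, with initial angle $\theta_0$, on which its output satisfies
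\[
\tan\theta(w,u)\ge\exp(-375\,n_*\Delta N)\tan\theta_0 .
\]
Hence $\ell/(375n_*\Delta)$ steps are necessary. The same holds for any randomized method whose queries and output lie in the span of $w_0$ and the answers from earlier steps.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}
Family (A) with $n=1$ has drift $\sqrt{5\Delta}$ and forces $\Omega(\ell/\Delta)$ steps. So $\sqrt\Delta$, the order of the noise tolerance stated in \cite{MJ19}, is the order of drift at which acceleration disappears altogether.
\end{remark}

\section{Attaining the Lower Bound}
\subsection{Description of the algorithm}
Algorithm~\ref{alg} describes one cycle of $3n+1$ steps, with time counted from the start of the cycle. It has two ingredients.

The first is an \emph{anchored} Chebyshev recurrence. The current vector is multiplied once, giving $g=H_0w$, and the recurrence applies later matrices only to the corrections $\xi_i$. This is the anchoring idea of variance reduction \cite{JZ13}. The main remaining error is governed by the differences $r_i=H_{3i-2}w-g$.

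The second is a vector $p$ that compensates for this error. In the worst case $\nm{r_i}$ grows like $i\nu$. A discrete form of It\^o's formula shows that any growth beyond order $\sqrt n\,\nu$ makes $p$ a direction of descent.

\begin{algorithm}[t]
\caption{One cycle of the drift-corrected Chebyshev method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Vector $w$ and integer $n\ge1$.
\STATE $g\gets H_0w$,\quad $r_0\gets0$,\quad $p\gets0$,\quad $\xi_0\gets0$,\quad $\xi_1\gets g$
\FOR{$i=1,\dots,n$}
\STATE $r_i\gets H_{3i-2}w-g$
\STATE $p\gets p+H_{3i-1}\big[(n-i+1)r_{i-1}-(n-i)r_i\big]$
\STATE $\xi_{i+1}\gets2\xi_i-\xi_{i-1}+2(g-H_{3i}\xi_i)$
\ENDFOR
\STATE $\bar\xi\gets\frac1n\sum_{i=1}^n\xi_i$
\ENSURE $w-\frac1{32}\big(\bar\xi+64n^3p\big)$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence argument}
Let $x$ be the component of $w$ orthogonal to $u$. The vectors $g,r_i,\xi_i,p$ lie in $u^\perp$ and are linear in $x$. A cycle therefore preserves $\ip wu$, and we may assume $\nm x=1$. Define
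\[
E=\frac1n\sum_{i=1}^n\ip{x}{(I-T_i(M_0))x},\qquad \bar r^{\,2}=\frac1n\sum_{i=1}^n\nm{r_i}^2 .
\]
Without drift, $\ip{x}{\bar\xi}$ would equal $E$. The first lemma bounds the loss caused by drift.

\begin{lemma}\label{lem:cheb}
If $n^2\Delta\le1$ and $n^3\nu\le1/288$, then
\[
E\ge\frac{n^2\Delta}8,\qquad \nm{\bar\xi}\le2\sqrt E,\qquad \ip x{\bar\xi}\ge\frac E2-16n^4\bar r^{\,2}-128n^4\nu^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:cheb}.\end{proof}

The second lemma produces a term in $\bar r^{\,2}$ with the opposite sign.

\begin{lemma}\label{lem:ito}
We have $\ip xp\ge\frac n2\bar r^{\,2}-11n^2\nu^2$ and $\nm p\le3n^2\nu\bar r$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ito}.\end{proof}

\begin{theorem}\label{thm:upper}
Let $n=\lfloor n_*/32\rfloor$. Repeat Algorithm~\ref{alg} if $n\ge1$, and use the power method if $n=0$. For every sequence in $\cM$, in any dimension, and every $\ell\ge1$, this achieves $\tan\theta(w,u)\le e^{-\ell}\tan\theta_0$ within $\mathcal O(\ell/(n_*\Delta))$ steps.
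\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}
The coefficients of Algorithm~\ref{alg} are fixed in advance, so it can be run by gossip. Suppose that $W_t$ are symmetric doubly stochastic matrices with second largest eigenvalue at most $1-\Delta$ and drift at most $\nu$. Applied to $(I+W_t)/2$, the method preserves the average and reduces the disagreement by $e^{-\ell}$ in $\mathcal O(\ell/(n_*\Delta))$ communication rounds.
\end{remark}

\section{Application to \texttt{NAPI}}
We now return to \eqref{eq:napi}. Let $N_\beta$ be the least $N$ such that $\tan\theta(x_t,u)\le e^{-\ell}\tan\theta_0$ for all $t\ge N$, all sequences in $\cM$ of any dimension, and all $w_0$. We parametrize the momentum by the damping $a\in(0,1]$, through
\[
b=1-a,\qquad \beta=\frac b{(1+b)^2}.
\]

\begin{theorem}\label{thm:napi}
Let $\ell\ge1$.
\begin{enumerate}
\item[(i)] For $a=\min\{1,\max\{\sqrt\Delta,\ 32\nu^{1/2}\Delta^{-1/4}\}\}$, we have $N_\beta=\mathcal O(\ell/(n_{\rm m}\Delta))$.
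\item[(ii)] For every $\beta\in[0,1/4)$, we have $N_\beta=\Omega(\ell/(n_{\rm m}\Delta))$.
\item[(iii)] If $\nu\ge128\Delta^{3/2}$ and $\beta=(1-\Delta)^2/4$, there are a sequence of $3\times3$ matrices in $\cM$ and a start $w_0$ for which $\tan\theta(x_t,u)$ is unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:napi}.\end{proof}

\begin{remark}
The example behind (ii) and (iii) rotates the second eigenvector by about $2\sqrt\Delta$ per step. Momentum carries the iterate along the tangent of this rotation, and the resulting outward push exceeds the contraction $\Delta$. Constant momentum can counter this only by stronger damping, which slows it down on static matrices.
\end{remark}

\section{Conclusion}
We have found the deterministic complexity of computing the common leading eigenvector of a drifting sequence, up to constants and for every drift rate. It has four regimes, separated by $\nu=\Delta^{3/2}$, $\Delta$ and $\Delta^{1/2}$. Constant momentum is optimal in the outer two and loses a polynomial factor inside the middle two. We have not proved the lower bound for unrestricted randomized methods, and Algorithm~\ref{alg} is analyzed only for exact products and a known leading eigenvalue.

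\appendix
\section{Proof of Auxiliary Lemmas}
\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
For every integer $t$ and every $x\in u^\perp$, we claim that
\begin{equation}\label{eq:split}
\nm x^2=Q_t^-(x)+\Big(\sum_i\phi^{|i-t|}c_i\Big)^2+Q_t^+(x).
\end{equation}
Evaluate the associated bilinear forms at $(z_i,z_k)$ with $i\le k$. The form $Q_t^+$ gives $\phi^{k-i}-\phi^{i+k-2t}$ if $i>t$, and zero otherwise. The form $Q_t^-$ gives $\phi^{k-i}-\phi^{2t-i-k}$ if $k<t$, and zero otherwise. The middle term gives $\phi^{|i-t|+|k-t|}$. The sum is always $\phi^{k-i}$, which proves \eqref{eq:split}. Note also that $Q_t^-$ is nondecreasing in $t$ and $Q_t^+$ is nonincreasing.

\emph{The chain property.} The space $V_t$ is spanned by the vectors $\Pi_iu$ with $i\le t$. The space $V_{t+1}^\perp$ is spanned by the vectors $u-\Pi_ku$ with $t<k\le N$. Modulo $u$, these are multiples of $z_i$ and $z_k$. So it suffices that $z_i^\top H_tz_k=0$ for $i\le t<k$. This holds for $L$, which is diagonal in the basis $(z_j)$. By the evaluation above, it also holds for $Q_s^-$ when $s\le t$ and for $Q_s^+$ when $s\ge t$.

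\emph{The upper bound on $H_t$.} Since $c_j=c_j^+-\phi c_{j+1}^+$, we have $L(x)\le4\sup_tQ_t^+(x)\le4\nm x^2$. With \eqref{eq:split} and monotonicity, this gives $H_t\preceq I$ in all three cases.

\emph{The gap.} The row sums of the matrix $(\phi^{|i-k|})$ are at most $(1+\phi)/(1-\phi)\le4/\sigma^2$. Hence $L(x)\ge\sigma^4\nm x^2/4$, which settles (S). In cases (A) and (B), monotonicity gives $x^\top H_tx\ge\mathcal E/5$, where
\[
\mathcal E=L(x)+n^{-2}\big(Q_{t-n}^-(x)+Q_{t+n}^+(x)\big).
\]
For $t\le j\le t+n<k\le t+2n$, we have $|c_j^+|\le|c_k^+|+\sum_{i=j}^{k-1}|c_i|$. Squaring and averaging over $k$ yields
\[
\sigma^2(c_j^+)^2\le\tfrac2nQ_{t+n}^+(x)+4nL(x)\le4n\mathcal E .
\]
In the same way, $\sigma^2(c_j^-)^2\le4n\mathcal E$ for $t-n\le j\le t$. The middle term of \eqref{eq:split} equals $(c_t^++\phi c_{t-1}^-)^2$, so it is at most $16n\mathcal E/\sigma^2$. Moreover,
\[
Q_t^-(x)+Q_t^+(x)\le Q_{t-n}^-(x)+Q_{t+n}^+(x)+8n^2\mathcal E\le9n^2\mathcal E .
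\]
As $n\sigma^2\le1/2$, we obtain $\nm x^2\le25n\mathcal E/\sigma^2$. Therefore $x^\top H_tx\ge\sigma^2\nm x^2/(125n)=\Delta\nm x^2$.

\emph{The drift.} For $0\le t\le N$, identity \eqref{eq:split} says that $Q_t^-+Q_t^+=I-z_tz_t^\top$ on $u^\perp$. Since $\nm{z_{t+1}z_{t+1}^\top-z_tz_t^\top}=\sigma$, the drift of (A) is at most $\sigma/(5n^2)=\sqrt{5\Delta/n^3}$. For (B),
\[
5n^3(H_{t+1}-H_t)=\big(Q_{t+1}^--Q_{t+1-n}^-\big)-\big(Q_t^+-Q_{t+n}^+\big).
\]
Each bracket lies between $0$ and $I$, so the difference has norm at most one.\qed

\subsection{Proof of Lemma~\ref{lem:cheb}}\label{app:cheb}
Write an eigenvalue of $M_0$ on $u^\perp$ as $\cos\vartheta$, so that $\sqrt{2\Delta}\le\vartheta\le\pi/2$. If $\vartheta\le\pi/n$, then $1-\cos i\vartheta\ge2i^2\vartheta^2/\pi^2$ for $i\le n$, and the average over $i$ is at least $4n^2\Delta/(3\pi^2)\ge n^2\Delta/8$. If $\vartheta>\pi/n$, then
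\[
\frac1n\sum_{i=1}^n\cos i\vartheta\le\frac1{2n\sin(\vartheta/2)}\le\frac12 .
\]
This proves $E\ge n^2\Delta/8$.

Let $\xi_i^0=(I-T_i(M_0))x$, which is the value of $\xi_i$ in the absence of drift. Let $X$ and $X_0$ be the root mean squares of $\nm{\xi_i}$ and $\nm{\xi_i^0}$ over $1\le i\le n$. Since $(1-T_i)^2\le2(1-T_i)$ on $[-1,1]$, we have $X_0^2\le2E$. Put $\eta_j=(H_{3j}-H_0)\xi_j$, so that $\nm{\eta_j}\le3n\nu\nm{\xi_j}$. The recurrence reads $\xi_{i+1}=2M_0\xi_i-\xi_{i-1}+2g-2\eta_i$, and hence
\begin{equation}\label{eq:duhamel}
\xi_i-\xi_i^0=-2\sum_{j=1}^{i-1}U_{i-1-j}(M_0)\,\eta_j .
\end{equation}
It follows that $\nm{\xi_i-\xi_i^0}\le6n^3\nu X\le X/48$. Thus $\nm{\bar\xi}\le X\le\frac{48}{47}X_0\le2\sqrt E$.

For $k\le n$, identity \eqref{eq:U} gives $kx-U_{k-1}(M_0)x=\sum_l\xi^0_{|k-1-2l|}$. Each index appears at most twice, so this vector has norm at most $2nX_0\le3n\sqrt E$. By symmetry of the matrices,
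\[
|\ip x{\eta_j}|\le\nm{(H_{3j}-H_0)x}\,\nm{\xi_j}\le(\nm{r_j}+2\nu)\nm{\xi_j}.
\]
Taking the inner product of \eqref{eq:duhamel} with $x$ and applying Cauchy--Schwarz, we get
\begin{align*}
|\ip x{\xi_i-\xi_i^0}|&\le2\sum_{j=1}^n\Big[n(\nm{r_j}+2\nu)+9n^2\nu\sqrt E\Big]\nm{\xi_j}\\
&\le4n^2\bar r\sqrt E+8n^2\nu\sqrt E+36n^3\nu E\\
&\le\Big(\frac E4+16n^4\bar r^{\,2}\Big)+\Big(\frac E8+128n^4\nu^2\Big)+\frac E8 .
\end{align*}
The average of $\ip x{\xi_i^0}$ over $i$ is $E$, and the last claim follows.\qed

\subsection{Proof of Lemma~\ref{lem:ito}}\label{app:ito}
Let $\omega_i=n-i+1$ and $q_i=\omega_ir_{i-1}-\omega_{i+1}r_i$, so that $p=\sum_{i=1}^nH_{3i-1}q_i$. Because $r_0=0$ and $\omega_{n+1}=0$, we have $\sum_iq_i=0$ and
\[
p=\sum_{i=2}^n\omega_i\,(H_{3i-1}-H_{3i-4})\,r_{i-1}.
\]
This gives $\nm p\le3n^2\nu\bar r$.

Next, $\nm{r_i-r_{i-1}}\le3\nu$ and $\nm{r_i}\le3i\nu$. Hence $q_i=\omega_i(r_{i-1}-r_i)+r_i$ has norm at most $6n\nu$. The vector $H_{3i-1}x-g$ is within $\nu$ of $r_i$, so
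\[
\ip xp=\sum_i\ip{H_{3i-1}x-g}{q_i}\ge\sum_i\ip{r_i}{q_i}-6n^2\nu^2 .
\]
Finally, substituting $2\ip{r_i}{r_{i-1}}=\nm{r_i}^2+\nm{r_{i-1}}^2-\nm{r_i-r_{i-1}}^2$ gives
\[
\sum_i\ip{r_i}{q_i}=\frac12\sum_i\nm{r_i}^2-\frac12\sum_i\omega_i\nm{r_i-r_{i-1}}^2\ge\frac n2\bar r^{\,2}-\frac92n^2\nu^2 .
\]
The two inequalities together prove the lemma.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first choose a family. If $\nu=0$, take (S), for which $\sigma^2=4n_*\Delta$. Otherwise let
\[
n=\Big\lceil\min\big\{(5\Delta/\nu^2)^{1/3},\ (5\nu)^{-1/3}\big\}\Big\rceil .
\]
Then $\min\{n,\Delta^{-1/2}\}\le3n_*$. If $250n^2\Delta\le1$, one of (A) and (B) has drift at most $\nu$, and $\sigma^2=125n\Delta\le375n_*\Delta$. If $250n^2\Delta>1$, then $\Delta^{-1/2}\le16\min\{n,\Delta^{-1/2}\}\le48n_*$, and (S) has $\sigma^2\le192n_*\Delta$. Since $\phi\ge e^{-\sigma^2}$, in every case
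\[
\tan\theta_N\ge\exp(-375n_*\Delta N)\tan\theta_0 .
\]

For a method that stays in the span, take $w_0=e_0$ and pad the matrices with zeros. By Lemma~\ref{lem:hard} the output lies in $V_N$, whose angle to $u$ is $\theta_N$.

For a general deterministic method, we build a matrix $O$ with orthonormal columns $o_0,\dots,o_{N+1}\in\R^d$ and present the sequence $OM_tO^\top$. This sequence lies in $\cM$, with leading eigenvector $Ou$. Let $o_0=w_0/\nm{w_0}$. At step $t$, choose $o_{t+1}$ orthogonal to the earlier columns and to all vectors submitted so far. At the end, choose $o_{N+1}$ orthogonal to all of these and to the output $w$. The assumption on $d$ makes this possible.

A vector $x$ submitted at step $t$ then satisfies $O^\top x\in V_t$. By Lemma~\ref{lem:hard}, the answer $OM_tO^\top x$ depends only on $o_0,\dots,o_{t+1}$, so the construction is consistent. Finally, $O^\top w\in V_N$ gives $|\ip w{Ou}|\le\nm w\cos\theta_N$.\qed

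\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
If $n=0$, the power method needs at most $\lceil\ell/\Delta\rceil=\mathcal O(\ell/(n_*\Delta))$ steps. If $n\ge1$, the definition of $n_*$ gives
\[
n^2\Delta\le1,\qquad n^3\nu\le2^{-15},\qquad n^3\nu^2\le2^{-15}\Delta .
\]
Let $f=\bar\xi+64n^3p$. By Lemmas~\ref{lem:cheb} and~\ref{lem:ito},
\[
\ip xf\ge\frac E2+16n^4\bar r^{\,2}-832n^5\nu^2\ge\frac E4+16n^4\bar r^{\,2},
\]
because $832n^5\nu^2\le n^2\Delta/32\le E/4$. Also $\nm{64n^3p}\le192n^5\nu\bar r\le n^2\bar r$, so $\nm f^2\le8E+2n^4\bar r^{\,2}$. Therefore
\[
\nm{x-f/32}^2\le1-\frac E{64}-n^4\bar r^{\,2}+\frac E{128}+\frac{n^4\bar r^{\,2}}{512}\le1-\frac{n^2\Delta}{1024}.
\]
The component along $u$ is unchanged, so $\lceil2048\,\ell/(n^2\Delta)\rceil$ cycles suffice. Each takes $3n+1$ steps, and $n\ge n_*/64$.\qed

\section{Proof of Theorem~\ref{thm:napi}}\label{app:napi}
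Let $\nm{w_0}=1$. The component of $(1+b)^tx_t$ along $u$ has length $(1+b+\dots+b^t)\cos\theta_0$. Its component $y_t$ orthogonal to $u$ satisfies
\begin{equation}\label{eq:hb}
y_{t+1}=(1+b)M_ty_t-by_{t-1},\qquad y_{-1}=0 .
\end{equation}
All matrices below act on $u^\perp$.

\subsection{Proof of part (i)}
If $a=1$, the iteration is the power method and $n_{\rm m}\le32$. So assume $a<1$. Then $a^2\ge\Delta$ and $a^2\ge1024\nu/\sqrt\Delta$. Put
\[
K_t=(1+b)H_t,\quad v_t=y_t-y_{t-1},\quad m_t=v_{t+1}+v_t,\quad P_t=\ip{y_t}{K_ty_t}.
\]
Then $\Delta I\preceq K_t\preceq(1+b)I$, $\nm{K_{t+1}-K_t}\le2\nu$, and $v_{t+1}=bv_t-K_ty_t$. Since $(1+b)v_t=m_t+K_ty_t$ and $\nm{K_ty_t}^2\le(1+b)P_t$,
\begin{equation}\label{eq:v}
(1+b)\nm{v_t}^2\le3\nm{m_t}^2+\tfrac32P_t .
\end{equation}

We combine two functionals. The first is $W_t=\nm{ay_t+bv_t}^2-\nm{v_t}^2$. Using $ay_{t+1}+bv_{t+1}=ay_t+v_{t+1}$ and \eqref{eq:v}, we find
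\begin{equation}\label{eq:W}
W_{t+1}-W_t=a(1+b)\nm{v_t}^2-2aP_t\le3a\nm{m_t}^2-\tfrac a2P_t .
\end{equation}
The second is an energy in which the small eigenvalues of $K_t$ are suppressed. Let
\[
\delta=\frac{a^2}{16},\quad S_t=K_t(K_t+\delta I)^{-1},\quad G_t=K_t-\delta S_t,\quad J_t=\frac{1+b}2\nm{v_t}^2+\ip{y_t}{G_ty_{t-1}} .
\]
Here $0\preceq S_t\preceq I$ and $0\preceq G_t\preceq K_t$. Take the inner product of $m_t=y_{t+1}-y_{t-1}$ with the identity $\frac{1+b}2(v_{t+1}-v_t)+\frac a2m_t=-K_ty_t$. This gives
\[
J_{t+1}-J_t=-\tfrac a2\nm{m_t}^2-\delta\ip{m_t}{S_ty_t}+\ip{y_{t+1}}{(G_{t+1}-G_t)y_t}.
\]
From $k^2/(k+\delta)^2\le k/(4\delta)$ we get $\nm{S_ty_t}\le2\sqrt{P_t}/a$. The middle term is therefore at most $\frac a4\nm{m_t}^2+\frac a{64}P_t$.

With $Z=K_{t+1}-K_t$, the resolvent identity gives
\[
G_{t+1}-G_t=ZS_t+S_{t+1}Z(I-S_t).
\]
Since $\nm{y_t}^2\le P_t/\Delta$, the last term is at most
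\[
2\nu\big(\nm{y_{t+1}}\nm{S_ty_t}+\nm{S_{t+1}y_{t+1}}\nm{y_t}\big)\le\frac{8\nu\sqrt{P_tP_{t+1}}}{a\sqrt\Delta}\le\frac a{256}(P_t+P_{t+1}).
\]
Together with \eqref{eq:W}, these bounds show that $\Psi_t=W_t+16J_t-\frac a{16}P_t$ satisfies
\begin{equation}\label{eq:psi}
\Psi_{t+1}-\Psi_t\le-a\nm{m_t}^2-\tfrac a8P_t .
\end{equation}

It remains to compare $\Psi_t$ with $\nm{y_t}^2$. We have
\[
\ip{y_t}{G_ty_{t-1}}=\ip{y_t}{G_ty_t}-\ip{y_t}{G_tv_t}\ge\tfrac13\ip{y_t}{G_ty_t}-\tfrac38(1+b)\nm{v_t}^2 .
\]
Hence
\[
W_t+16J_t\ge\nm{ay_t+bv_t}^2+\nm{v_t}^2+5\ip{y_t}{G_ty_t}\ge\tfrac{a^2}2\nm{y_t}^2+5\ip{y_t}{G_ty_t}.
\]
As $P_t\le\ip{y_t}{G_ty_t}+\delta\nm{y_t}^2$, it follows that $\Psi_t\ge a^2\nm{y_t}^2/4$. In the other direction, \eqref{eq:v} and $a^2\ge\Delta$ give
\[
\Psi_t=\mathcal O\big(a^2\nm{y_t}^2+\nm{v_t}^2+P_t\big)=\mathcal O\big(a^2\Delta^{-1}(\nm{m_t}^2+P_t)\big).
\]
So \eqref{eq:psi} yields $\Psi_{t+1}\le(1-c\Delta/a)\Psi_t$ for an absolute constant $c>0$. Initially, $\Psi_0\le16\nm{y_0}^2$. For $t\ge1/a$ we have $1+b+\dots+b^t\ge1/(2a)$, and therefore
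\[
\tan\theta(x_t,u)\le16\,e^{-c\Delta t/(2a)}\tan\theta_0 .
\]
Since $1/a\le a/\Delta$ and $a\le32/n_{\rm m}$, part (i) follows.

\subsection{Proof of parts (ii) and (iii)}
If $\nu<128\Delta^{3/2}$, then $n_{\rm m}\ge\Delta^{-1/2}/12\ge n_*/12$, and (ii) follows from Theorem~\ref{thm:lower}. So assume $\nu\ge128\Delta^{3/2}$ and set $h=\min\{1,\nu/(2\sqrt\Delta)\}$. Then $h\ge64\Delta$ and $h\ge1/(2n_{\rm m}^2)$.

\emph{Weak damping, $a^2<h/8$.} Let $u^\perp=\R^2$, and let $R$ be the rotation by the acute angle $\rho$ with $\cos\rho=1-2\Delta$. Define
\[
M_t=R^t\Lambda R^{-t},\qquad \Lambda=\operatorname{diag}(1-\Delta,\,1-h).
\]
The drift is $(h-\Delta)\sin\rho\le2h\sqrt\Delta\le\nu$. Suppose that $(y_t)$ is bounded. Then $\hat y(z)=\sum_{t\ge0}z^{-t}R^{-t}y_t$ converges for $z>1$, and \eqref{eq:hb} gives
\[
\Gamma(z)\hat y(z)=zRy_0,\qquad \Gamma(z)=zR+bz^{-1}R^{-1}-(1+b)\Lambda .
\]
Now
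\[
\det\Gamma(1)=-(1+b)^2\Delta(h-2\Delta)+a^2\sin^2\rho\le-\tfrac12\Delta h+4a^2\Delta<0,
\]
while $\det\Gamma(z)\to+\infty$ as $z\to\infty$. So $\Gamma(z_*)$ is singular for some $z_*>1$. If we choose $y_0$ with $Ry_0$ outside the range of $\Gamma(z_*)$, then $(y_t)$ cannot be bounded. The component along $u$ stays below $1/a$, so $\tan\theta(x_t,u)$ is unbounded and $N_\beta=\infty$.

For $\beta=(1-\Delta)^2/4$ we have $a^2=(1+b)^2(1-4\beta)<8\Delta\le h/8$. This proves (iii).

\emph{Strong damping, $a^2\ge h/8$.} Take the static matrix $(1-\Delta)I$ on $u^\perp$. The characteristic polynomial of \eqref{eq:hb} is $(z-1)(z-b)+(1+b)\Delta z$. Because $a^2\ge8\Delta$, it is nonpositive at $1-4\Delta/a\ge1/2$, and it is positive for $z\ge1$. Its roots are thus real, and the larger one satisfies $1-4\Delta/a\le z_+<1$. The other root is $b/z_+$, so
\[
\nm{y_t}=z_+^t\sum_{j=0}^t(b/z_+^2)^j\,\nm{y_0}\ge z_+^t(1+b+\dots+b^t)\nm{y_0}.
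\]
Hence $\tan\theta(x_t,u)\ge e^{-8\Delta t/a}\tan\theta_0$. Since $a\ge1/(4n_{\rm m})$, we conclude that $N_\beta\ge\ell/(32n_{\rm m}\Delta)$. This proves (ii).\qed

\end{document}
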